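\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rmrk}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\title{\bf Moving ball projections for pseudo-monotone variational inequalities with a nonsmooth constraint:\\ convergence and near-optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

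\begin{abstract}
The moving ball method of Singh and Chandok treats variational inequalities with a Lipschitz pseudo-monotone operator on a convex set $\{f\le 0\}$, provided that a Lipschitz constant of $\nabla f$ is known. We give a method, also built from explicit projections onto balls, that converges when $f$ is only convex and the pseudo-monotone operator is only continuous. It needs no constant of the problem, evaluates the operator only at feasible points, and returns feasible points. For a Lipschitz operator it reaches natural residual $\eps$ after $O(\eps^{-2}\log^3(1/\eps))$ first-order queries, in every dimension and without any smoothness of $f$. Up to the logarithmic factor, this is optimal among deterministic methods. If pseudo-monotonicity is replaced by the existence of a Minty solution, the optimal exponent rises from $2$ to $4$, and the same method attains it.
\end{abstract}

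\section{Introduction}
Variational inequality problems (VIP) describe optimality and equilibrium under constraints. Given a closed convex set $\CC\subseteq\R^d$ and a mapping $\A:\CC\to\R^d$, one looks for $x\in\CC$ with
\begin{equation}\label{vip}
\ip{\A(x)}{y-x}\ge 0\qquad\text{for all }y\in\CC .
\end{equation}
We write $VI(\CC,\A)$ for the set of such points.

The extragradient method of Korpelevich \cite{Kor} solves \eqref{vip} for monotone Lipschitz operators. Solodov and Svaiter \cite{SS} treated continuous pseudo-monotone operators by means of separating hyperplanes. Convergence proofs of this kind exploit the fact that a solution $p$ satisfies the Minty inequality $\ip{\A(y)}{y-p}\ge0$ on $\CC$. For a Lipschitz operator, that inequality alone yields residual $\eps$ after $O(\eps^{-2})$ extragradient steps; see \cite{HZ}. Each step, however, projects onto $\CC$. When
\begin{equation}\label{set}
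\CC=\{x\in\R^d: f(x)\le 0\}
\end{equation}
for a convex function $f$, this projection is an optimization problem of its own. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} showed that it may be solved inexactly, but the inner work still has to be paid for.

Fukushima \cite{Fuk} replaced $\CC$ by a half-space containing it, and Bello Cruz and Iusem \cite{BI} obtained ergodic convergence of a scheme of this type for monotone operators. A recent method of D\'iaz Mill\'an \cite{DM} converges strongly for monotone operators and nonsmooth $f$, given an oracle that approximates the Minty gap. Complexity bounds are also known for monotone operators, in terms of the weak gap. They are of order $\eps^{-2}$ for nonsmooth constraints (Alkousa et al.\ \cite{ASAA}) and of order $\eps^{-1}$ for smooth ones (see Wu, Luo and Ouyang \cite{WLO}). These results average the iterates, and the averaging argument relies on monotonicity. Under the Minty condition, the ellipsoid-type algorithm of Anagnostides et al.\ \cite{AFSZ} runs in time polynomial in $d$ and $\log(1/\eps)$, so its cost grows with the dimension.

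For pseudo-monotone operators, Zhang, Feng and He \cite{ZFH} and Feng, Zhang and He \cite{FZH} project onto the moving balls of Auslender, Shefi and Teboulle \cite{AST}. These balls are inscribed in $\CC$ and are computed from a Lipschitz constant $L_f$ of $\nabla f$. Singh and Chandok \cite{SC} added a line search. Their main theorem states convergence, without a rate, when $\A$ is pseudo-monotone and Lipschitz, $L_f$ is known, a solution exists and Slater's condition holds. A set with corners, such as a typical intersection of two ellipsoids, is outside its scope.

We remove the differentiability of $f$ and the Lipschitz continuity of $\A$ from that theorem, and we determine the cost of the problem up to logarithms. Our algorithm projects onto a ball that moves, grows and shrinks, but need not lie in $\CC$. It has the following properties.
\begin{enumerate}
\item[(i)] It converges to a solution whenever $f$ is convex, $\A$ is continuous and pseudo-monotone on $\CC$, a solution exists and Slater's condition holds (Theorem \ref{thm:conv}).
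\item[(ii)] If $\A$ is also $L$-Lipschitz, then after $O(\kappa^2K^2\log^3(2K))$ queries its current output and all later ones have natural residual at most $\eps$. Here $K=LR/\eps$, $R$ is a length scale of the problem, and $R/\kappa$ is the radius of a ball in $\CC$ (Theorem \ref{thm:rate}). All inner steps are counted. Every deterministic method needs $\Omega(\kappa^2K^2)$ queries (Theorem \ref{thm:lower}).
\item[(iii)] Under the Minty condition alone it needs $O(\kappa^2K^4\log^5(2K))$ queries, and $\Omega(\kappa^2K^4)$ are necessary already for $L=1$ (the same two theorems).
\end{enumerate}
To our knowledge, the upper bound in (ii) and the lower bound in (iii) are new. Together they show that the rate in (ii) cannot be derived from the Minty inequality. What we use in addition is that a Lipschitz pseudo-monotone operator is almost monotone within a distance of order $\|\A(x)\|/L$ from $x$ (Lemma \ref{lem:local}).

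Several ingredients are borrowed. The inner loop is Polyak's switching subgradient scheme \cite{Pol}, stopped by an accuracy certificate in the sense of Nemirovski, Onn and Rothblum \cite{NOR}. Adding anchors of geometrically growing weight is the recursive regularization of Allen-Zhu \cite{AZ}, which Chen and Luo \cite{CL} carried over to minimax problems. The centre of the ball is moved with a separating hyperplane, as in \cite{SS}. Lemma \ref{lem:local} is an integrated, derivative-free form of the first-order condition of Karamardian, Schaible and Crouzeix \cite{KSC}. No result of \cite{SC} is used in the proofs.

Section 2 fixes the notation and quotes two standard facts. Section 3 contains the algorithm and its analysis. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

\section{Preliminaries}
We write $t_+=\max\{t,0\}$, and $\B(c;r)$ for the closed ball with centre $c$ and radius $r$. The metric projection $P_\CC$ is nonexpansive and satisfies
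\begin{equation}\label{proj}
\ip{x-P_\CC(x)}{u-P_\CC(x)}\le0\qquad(x\in\R^d,\ u\in\CC).
\end{equation}
For a ball, $P_{\B(c;r)}(x)=c+r(x-c)/\max\{r,\|x-c\|\}$.

\begin{definition}
A mapping $\A:\CC\to\R^d$ is
\begin{enumerate}
\item[(i)] \emph{pseudo-monotone} if $\ip{\A(x)}{y-x}\ge0$ implies $\ip{\A(y)}{y-x}\ge0$ for $x,y\in\CC$;
\item[(ii)] \emph{quasi-monotone} if $\ip{\A(x)}{y-x}>0$ implies $\ip{\A(y)}{y-x}\ge0$ for $x,y\in\CC$.
\end{enumerate}
Its set of \emph{Minty solutions} is $S_M=\{p\in\CC:\ip{\A(y)}{y-p}\ge0\text{ for all }y\in\CC\}$.
\end{definition}

A pseudo-monotone mapping is quasi-monotone and satisfies $VI(\CC,\A)\subseteq S_M$. We measure the error of $y\in\CC$ by the \emph{natural residual}
\[
\res(y)=\|y-P_\CC(y-\A(y))\|,
\]
which vanishes exactly on $VI(\CC,\A)$. A \emph{query} at $z$ returns $f(z)$, one subgradient of $f$ at $z$ and, if $z\in\CC$, the vector $\A(z)$.

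\begin{lemma}[\cite{HS}]\label{lem:exist}
If $\mathfrak D\subset\R^d$ is nonempty, compact and convex and $F:\mathfrak D\to\R^d$ is continuous, then $VI(\mathfrak D,F)\ne\emptyset$.
\end{lemma}

\begin{lemma}[\cite{Zin}]\label{lem:regret}
Let $\|g_k\|\le1$, $z_1=c$ and $z_{k+1}=P_{\B(c;r)}(z_k-rg_k/\sqrt k)$. Then $\sum_{k=1}^N\ip{g_k}{z_k-u}\le3r\sqrt N$ for all $u\in\B(c;r)$.
\end{lemma}
\begin{proof}
Nonexpansiveness gives $\ip{g_k}{z_k-u}\le\frac{\sqrt k}{2r}(\|z_k-u\|^2-\|z_{k+1}-u\|^2)+\frac r{2\sqrt k}$. Sum by parts and use $\|z_k-u\|\le2r$.
\end{proof}

\section{Main Results}
Throughout this section we assume:
\begin{enumerate}
\item[(A1)] $\CC$ is given by \eqref{set} with $f:\R^d\to\R$ convex.
\item[(A2)] $\A:\CC\to\R^d$ is continuous.
\item[(A3)] $S_M\neq\emptyset$. This holds if $\A$ is pseudo-monotone and $VI(\CC,\A)\ne\emptyset$.
\item[(A4)] $f(\hat x)<0$ for some point $\hat x$, which need not be known.
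\end{enumerate}
The algorithm calls the following procedure with a ball $\B(c;r)$, a mapping $F:\CC\to\R^d$ and a tolerance $\delta>0$.

\medskip\hrule\smallskip
\noindent\textbf{Procedure $\mathcal S(c,r,F,\delta)$}
\smallskip\hrule\smallskip
\noindent Put $z_1=c$. For $k=1,2,\dots$ do the following.
\begin{itemize}
\item If $f(z_k)\le0$, put $\omega_k=1/(\|F(z_k)\|+\delta)$ and $g_k=\omega_kF(z_k)$. Otherwise put $\omega_k=0$ and $g_k=\xi_k/\|\xi_k\|$, where $\xi_k\in\partial f(z_k)$.
\item Let $W_k=\sum_{l\le k}\omega_l$. If $W_k>0$ and
\begin{equation}\label{stop}
\sum_{l\le k}\ip{g_l}{z_l-c}+r\Big\|\sum_{l\le k}g_l\Big\|\le\delta rW_k,
\end{equation}
stop and return $\bar z=W_k^{-1}\sum_{l\le k}\omega_lz_l$ and $\bar g=W_k^{-1}\sum_{l\le k}g_l$.
\item Otherwise put $z_{k+1}=P_{\B(c;r)}(z_k-rg_k/\sqrt k)$.
\end{itemize}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 3.1: Moving ball algorithm with nested anchors}
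\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Choose $x_1\in\CC$ and $\sigma>0$. Put $\rho_1=\tau_1=\sigma$.

\smallskip\noindent\textbf{Notation for iteration $n$:} Let $\delta_n=\tau_n/2000$, $c_0=x_n$, $r_i=2^{-i}\rho_n$, $\B_i=\B(c_i;r_i)$ and
\[
F_i(z)=\A(z)+\sum_{l=0}^i\frac{\tau_n}{r_l}(z-c_l).
\]
\emph{Stage $i$} is the call $\mathcal S(c_i,r_i,F_i,\delta_n)$, and $c_{i+1}$ is the point $\bar z$ that it returns. The stage is \emph{short} if $\|c_{i+1}-c_i\|<r_i/4$.

\smallskip\noindent\textbf{Step 1:} Run stage $0$, obtaining $c_1$ and $\bar g$. If it is short, go to Step 2. Otherwise put
\[
d_n=\bar g-\frac{\tau_n}{\rho_n}(c_1-x_n),\qquad x_{n+1}=x_n-\frac{\rho_n}{8}\frac{d_n}{\|d_n\|},\qquad\rho_{n+1}=2\rho_n,\qquad\tau_{n+1}=\tau_n,
\]
and end the iteration. We call it a \emph{move}.

\smallskip\noindent\textbf{Step 2:} Put $x_{n+1}=x_n$, $\rho_{n+1}=\rho_n/2$ and
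\[
J=J_n=\Big\lceil\log_2\Big(2+\frac{\rho_n+\|\A(c_1)\|}{\tau_n}\Big)\Big\rceil .
\]
Run stages $1,\dots,J$ in order, and break off if one of them is not short.

\smallskip\noindent\textbf{Step 3:} The iteration is a \emph{success} if all stages were short and
\begin{equation}\label{test}
\|\A(z)-\A(c_J)\|\le\tau_n
\end{equation}
holds for $z=c_{J+1}$ and for every feasible point $z$ visited in stage $J$. In that case output $c_{J+1}$ and put $\tau_{n+1}=\tau_n/2$. Otherwise the iteration is a \emph{failure}, and $\tau_{n+1}=\tau_n$.
\smallskip\hrule\medskip

We denote the successive outputs by $y_1,y_2,\dots$. They all belong to $\CC$.

\begin{rmrk}\label{rem:basic}
\begin{enumerate}
\item[(a)] If $f(z_k)>0$, then $\ip{\xi_k}{z_k-u}\ge f(z_k)-f(u)>0$ for $u\in\CC$; in particular $\xi_k\ne0$. Thus $f$ serves only to test membership and to separate. Several constraints are covered by $f=\max_if_i$, and a linear matrix inequality by a largest eigenvalue.
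\item[(b)] If stages $0,\dots,i-1$ are short, then $\B_i\subseteq\dots\subseteq\B_0$, and hence
\begin{equation}\label{anchor}
\|F_i(z)-\A(z)\|\le(i+1)\tau_n\qquad(z\in\CC\cap\B_i).
\end{equation}
All queries of iteration $n$ lie in $\B(x_n;\rho_n)$.
\item[(c)] The operator is evaluated only on $\CC$. Unlike in \cite{SC}, where a known $L_f$ certifies feasibility in advance, the centres $x_n$ and the points at which $f$ is evaluated may lie outside $\CC$.
\end{enumerate}
\end{rmrk}

We begin the analysis with the procedure. Suppose that it stops at step $k$. For a function $\varphi$ on $\CC$ write $\av\varphi(z)=W_k^{-1}\sum_l\omega_l\varphi(z_l)$, where the sum runs over the feasible $z_l$, and put $\Phi(u)=W_k^{-1}\sum_{l\le k}\ip{g_l}{z_l-u}$. The left side of \eqref{stop} is the maximum of $W_k\Phi$ over $\B(c;r)$. Together with Remark \ref{rem:basic}(a), this gives
\begin{equation}\label{cert}
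\av\ip{F(z)}{z-u}\le\Phi(u)\quad(u\in\CC),\qquad\qquad\Phi(u)\le\delta r\quad(u\in\B(c;r)).
\end{equation}
Jensen's inequality yields $\av\ip{z-c}{z-u}\ge\|\bar z-c\|(\|\bar z-c\|-\|u-c\|)$. Consequently
\begin{equation}\label{long}
\av\ip{z-c}{z-u}\ge\frac{r^2}{32}\qquad\text{if }\|\bar z-c\|\ge\frac r4\text{ and }\|u-c\|\le\frac r8 .
\end{equation}

\begin{lemma}\label{lem:inner}
Suppose that $\CC\cap\B(c;r)$ contains a ball of radius $r/\chi$ and that $\|F\|\le\Gamma$ on $\CC\cap\B(c;r)$. Then $\mathcal S(c,r,F,\delta)$ stops within $N=\lceil324\chi^2(1+\Gamma/\delta)^2\rceil$ steps.
\end{lemma}
\begin{proof}
Let $u$ be the centre of the small ball, and note that $\chi\ge1$. Suppose that step $N$ is reached and that $N'$ of the points $z_1,\dots,z_N$ are feasible. For feasible $z_k$ we have $\ip{g_k}{z_k-u}\ge-2r$. For infeasible $z_k$, Remark \ref{rem:basic}(a) applied to $u+(r/\chi)g_k\in\CC$ gives $\ip{g_k}{z_k-u}\ge r/\chi$. By Lemma \ref{lem:regret},
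\[
\frac{N-N'}\chi-2N'\le3\sqrt N\le\frac N{2\chi},
\]
so $N'\ge N/(6\chi)$. Therefore $\delta W_N\ge N/(6\chi(1+\Gamma/\delta))\ge3\sqrt N$, and \eqref{stop} follows from Lemma \ref{lem:regret}.
\end{proof}

\begin{lemma}\label{lem:fejer}
Algorithm 3.1 is well defined, and $\dist(x_n,\CC)\le\rho_n/2$ for all $n$. For every $p\in S_M$, each move satisfies
\begin{equation}\label{fejer}
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\rho_n^2/64,
\end{equation}
and
\begin{equation}\label{sum}
\sum_{n=1}^\infty\rho_n^2\le\frac43\big(\sigma^2+256\|x_1-p\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Assume that $\dist(x_n,\CC)\le\rho_n/2$, as is the case for $n=1$. The later centres $c_i$ lie in $\CC$, and $\CC$ is convex with nonempty interior. Hence each $\CC\cap\B_i$ has nonempty interior, and every stage stops by Lemma \ref{lem:inner}. If stage $0$ is short, then $\dist(x_{n+1},\CC)\le\|x_n-c_1\|<\rho_n/4=\rho_{n+1}/2$.

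Suppose that stage $0$ is not short. With the data of that stage, define the affine function
\[
\Lambda(u)=\Phi(u)-\frac{\tau_n}{\rho_n}\av\ip{z-x_n}{z-u},
\]
whose gradient is $-d_n$. By \eqref{cert}, $\Lambda(p)\ge\av\ip{\A(z)}{z-p}\ge0$. By \eqref{cert} and \eqref{long},
\[
\Lambda(u)\le\delta_n\rho_n-\tau_n\rho_n/32<0\qquad(u\in\B(x_n;\rho_n/8)).
\]
Thus $d_n\ne0$, and $\ip{d_n}{x_{n+1}-p}=\Lambda(p)-\Lambda(x_{n+1})>0$. It follows that $\ip{x_n-x_{n+1}}{x_{n+1}-p}>0$, which gives \eqref{fejer}. Also $\dist(x_{n+1},\CC)\le\rho_n/2+\rho_n/8\le\rho_{n+1}/2$. This completes the induction.

The centre changes only in moves, so by \eqref{fejer} the sum of $\rho_n^2$ over all moves is at most $64\|x_1-p\|^2$. We have $\rho_{n+1}^2=4\rho_n^2$ in a move and $\rho_{n+1}^2=\rho_n^2/4$ otherwise. Each partial sum $\Sigma$ of the series in \eqref{sum} therefore satisfies $\Sigma\le\sigma^2+\Sigma/4+256\|x_1-p\|^2$.
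\end{proof}

\begin{lemma}\label{lem:success}
If iteration $n$ is a success with output $y$, then $\res(y)\le(4J_n+14)\tau_n$.
\end{lemma}
\begin{proof}
Put $e=(4J+14)\tau_n$. By \eqref{test} and \eqref{anchor}, $\|F_J(z)-\A(y)\|\le(J+3)\tau_n$ at the feasible points of stage $J$. Their weighted average is $y$. So for $u\in\CC\cap\B_J$, \eqref{cert} gives
\[
\ip{\A(y)}{y-u}=\av\ip{\A(y)}{z-u}\le\delta_nr_J+2(J+3)\tau_nr_J\le er_J/2 .
\]
The stage is short, so $\B(y;r_J/2)\subseteq\B_J$. If $u\in\CC$ is farther than $r_J/2$ from $y$, we apply the last inequality to the point of $[y,u]$ at distance $r_J/2$ from $y$. In all cases
\[
\ip{\A(y)}{y-u}\le e\max\{r_J/2,\|y-u\|\}\qquad(u\in\CC).
\]
For $u=P_\CC(y-\A(y))$, the left side is at least $\|y-u\|^2$ by \eqref{proj}. Since $r_J\le\tau_n\le e$, we obtain $\|y-u\|\le e$.
\end{proof}

It remains to control the failures. The next lemma is the only place where the rate uses more than (A3) about the monotonicity of $\A$.

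\begin{lemma}\label{lem:local}
Let $\A$ be quasi-monotone and $L$-Lipschitz on $\CC$. Let $u,z\in\CC$ and $h=z-u$, and suppose that $\|\A\|\ge a>0$ on $[u,z]$. Then
\[
\ip{\A(z)-\A(u)}h\ge-\big(\exp(2L\|h\|/a)-1\big)\,|\ip{\A(u)}h| .
\]
\end{lemma}
\begin{proof}
We may assume that $u$ and $z$ are interior points of $\CC$. Indeed, one can move both slightly towards $\hat x$, decrease $a$ accordingly, and pass to the limit.

Let $\phi(t)=\ip{\A(u+th)}h$. Fix $t\in[0,1)$ and $x=u+th$, and write $h=h'+h''$ with $h'$ orthogonal and $h''$ parallel to $\A(x)$. Then $\|h''\|\le|\phi(t)|/a$. For small $s,\eta>0$, the vector $v=sh'+\eta\A(x)$ satisfies $x+v\in\CC$ and $\ip{\A(x)}v>0$. Hence $\ip{\A(x+v)}v\ge0$. Letting $\eta\to0$, we get $\ip{\A(x+sh')-\A(x)}{h'}\ge0$. Therefore
\begin{align*}
\phi(t+s)-\phi(t)&\ge\ip{\A(x+sh)-\A(x+sh')}h+\ip{\A(x+sh')-\A(x)}{h''}\\
&\ge-2Ls\|h\|\|h''\| .
\end{align*}
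So the Lipschitz function $\phi$ satisfies $\phi'\ge-\beta|\phi|$ almost everywhere, where $\beta=2L\|h\|/a$. The function $\psi=(\phi(0)-\phi)_+$ then satisfies $\psi(0)=0$ and $\psi'\le\beta(|\phi(0)|+\psi)$ almost everywhere. Gronwall's inequality gives $\psi(1)\le(\exp\beta-1)|\phi(0)|$.
\end{proof}

\begin{lemma}\label{lem:nofail}
Iteration $n$ is not a failure if one of the following conditions holds:
\begin{enumerate}
\item[(a)] $\|\A(z)-\A(u)\|\le\delta_n$ for all $u,z\in\CC\cap\B(x_n;\rho_n)$;
\item[(b)] $\A$ is quasi-monotone and $L$-Lipschitz on $\CC$, with $L>0$, and $\|\A(P_\CC(x_n))\|\ge9L\rho_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $n$ and may assume that stage $0$ is short. Every point of $\CC\cap\B_0$ is within $\rho$ of $P_\CC(x)$. In case (b) we thus have $\|\A\|\ge8L\rho$ on $\CC\cap\B_0$.

Suppose that stages $0,\dots,i$ are short, where $i<J$. By Lemma \ref{lem:exist} there is a point $u\in VI(\CC\cap\B_i,F_i)$. We claim that
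\begin{equation}\label{growth}
\ip{F_i(z)}{z-u}\ge\frac\tau{2r_i}\|z-u\|^2-2\delta r_i\qquad(z\in\CC\cap\B_i).
\end{equation}
Put $h=z-u$, so that $\|h\|\le2r_i\le2\rho$ and $\ip{F_i(u)}h\ge0$. By the definition of $F_i$,
\begin{equation}\label{split}
\ip{F_i(z)}h\ge\ip{F_i(u)}h+\frac\tau{r_i}\|h\|^2+\ip{\A(z)-\A(u)}h .
\end{equation}
In case (a) this proves \eqref{growth}. In case (b), apply Lemma \ref{lem:local} with $a=8L\rho$. Using $\exp t-1\le2t$ on $[0,\frac12]$ and then \eqref{anchor}, we find
\[
\ip{\A(z)-\A(u)}h\ge-\frac{\|h\|}{2\rho}|\ip{\A(u)}h|\ge-\frac{\|h\|}{2\rho}\Big(\ip{F_i(u)}h+(i+1)\tau\|h\|\Big).
\]
Since $\|h\|\le2\rho$ and $(i+1)/\rho\le2^i/\rho=1/r_i$, the right side is at least $-\ip{F_i(u)}h-\frac\tau{2r_i}\|h\|^2$. With \eqref{split}, this again proves \eqref{growth}.

Average \eqref{growth} over stage $i$. By \eqref{cert} and Jensen's inequality, $\|c_{i+1}-u\|^2\le6\delta r_i^2/\tau\le r_i^2/256$. Hence $\|c_{i+1}-u\|\le r_{i+1}/8$, and in particular $u\in\CC\cap\B_{i+1}$. Now take averages over stage $i+1$, whose points lie in $\B_{i+1}\subseteq\B_i$. If that stage were not short, then \eqref{cert}, \eqref{growth} and \eqref{long} would give
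\[
\delta r_{i+1}\ge\av\ip{F_i(z)}{z-u}+\frac\tau{r_{i+1}}\av\ip{z-c_{i+1}}{z-u}\ge-4\delta r_{i+1}+\frac{\tau r_{i+1}}{32}.
\]
This contradicts $\delta=\tau/2000$. By induction, all stages are short.

Finally, \eqref{test} is immediate in case (a). In case (b) it follows from $Lr_J=2^{-J}L\rho\le2^{-J}\|\A(c_1)\|\le\tau$.
\end{proof}

\begin{theorem}\label{thm:conv}
Under (A1)--(A4), Algorithm 3.1 produces an infinite bounded sequence $\{y_j\}\subseteq\CC$ with $\res(y_j)\to0$. If $\A$ is pseudo-monotone, then $\{y_j\}$, $\{x_n\}$ and the sequence of all query points converge to one and the same point of $VI(\CC,\A)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:fejer}, $\{x_n\}$ is bounded and $\rho_n\to0$. So all the sets $\CC\cap\B(x_n;\rho_n)$ lie in one compact subset of $\CC$, on which $\A$ is bounded and uniformly continuous.

Suppose that there are only finitely many successes. Then $\delta_n$ is eventually constant, so condition (a) of Lemma \ref{lem:nofail} holds for all large $n$. All late iterations are then moves, and each of them doubles $\rho_n$. This contradicts $\rho_n\to0$. Hence there are infinitely many successes, and $\tau_n\to0$. As $J_n=O(\log(1/\tau_n))$, Lemma \ref{lem:success} gives $\res(y_j)\to0$.

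Let $x^*$ be a cluster point of $\{y_j\}$. Since $\res$ is continuous, $x^*\in VI(\CC,\A)$. Since $\rho_n\to0$, it is also a cluster point of $\{x_n\}$. If $\A$ is pseudo-monotone, then $x^*\in S_M$, so $\|x_n-x^*\|$ is nonincreasing by \eqref{fejer} and must tend to $0$. The queries and the output of iteration $n$ lie within $\rho_n$ of $x_n$, so they converge to $x^*$ as well.
\end{proof}

To state the rate, we say that a problem with starting point $x_1\in\CC$ \emph{has parameters} $(L,R,\kappa)$ if
\begin{enumerate}
\item[(A5)] $L\ge1$, $\A$ is $L$-Lipschitz on $\CC$, $\|\A(x_1)\|\le LR$, and $\CC\cap\B(x_1;R)$ contains both a point of $S_M$ and a ball of radius $R/\kappa$.
\end{enumerate}
Under (A1)--(A4), such parameters exist with $R\ge\sigma$ whenever $\A$ is Lipschitz. The algorithm does not use them.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A5), let $0<\eps\le\sigma\le R$, and put $K=LR/\eps$. There is an index $j$ such that $\res(y_{j'})\le\eps$ for all $j'\ge j$, and such that the total number of queries made until $y_j$ is output is
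\begin{enumerate}
\item[(i)] $O\big(\kappa^2K^2\log^3(2K)\big)$ if $\A$ is pseudo-monotone, or merely quasi-monotone;
\item[(ii)] $O\big(\kappa^2K^4\log^5(2K)\big)$ in general.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Fix any $j$ and consider the iterations up to and including the $j$th success. Put
\[
\tau=2^{1-j}\sigma,\qquad M=M_j=LR/\tau\ge1,\qquad\ell=\log_2(2M),\qquad a_n=\|\A(P_\CC(x_n))\| .
\]
In these iterations $\tau\le\tau_n\le R$, and $\tau_n=\tau$ in the last one. Also $j-1\le\log_2M$. Lemma \ref{lem:fejer} gives $\|x_n-x_1\|\le2R$ and $\sum_n\rho_n^2\le(19R)^2$. Hence $a_n\le3LR$, and every ball used lies in $\B(x_1;21R)$. On $\CC\cap\B(x_n;\rho_n)$ we have $\|\A\|\le a_n+L\rho_n$. Therefore
\begin{equation}\label{J}
J_n\le1+\log_2\Big(2+\frac{a_n+2L\rho_n}{\tau_n}\Big)\le7+\log_2M,
\end{equation}
and Lemma \ref{lem:success} yields
\begin{equation}\label{resj}
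\res(y_j)\le42\,LR\,\frac{\log_2(2M_j)}{M_j}.
\end{equation}

\emph{The cost of one stage.} Let $\mathfrak D$ be the ball of radius $R/\kappa$ in (A5), and let $c'=P_\CC(c_i)$. Then $\|c'-c_i\|\le r_i/2$ and $\mathfrak D\subseteq\B(c';22R)$. So $c'+\frac{r_i}{44R}(\mathfrak D-c')$ is a ball of radius $r_i/(44\kappa)$ inside $\CC\cap\B_i$. By \eqref{anchor}, the first inequality in \eqref{J} and $\log_2(2+t)\le1+t$, we have $\|F_i\|\le3(a_n+L\rho_n+\tau_n)$ on $\CC\cap\B_i$. By Lemma \ref{lem:inner}, a stage of iteration $n$, together with one evaluation at the point it returns, costs
\begin{equation}\label{cost}
O\Big(\kappa^2\,\frac{(a_n+L\rho_n+\tau_n)^2}{\tau_n^2}\Big)\text{ queries},\qquad\text{where }a_n+L\rho_n+\tau_n\le23LR .
\end{equation}
A move has one stage, and any other iteration has $O(\ell)$ stages.

\emph{The radius is seldom too small.} Let $\theta=1$ in case (i) and $\theta=0$ in case (ii). Put
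\[
q_n=\frac{\theta a_n+\tau_n}{L\rho_n},\qquad Q=4009 .
\]
If $q_n\ge Q$, then $\tau_n\ge4000L\rho_n$ or $\theta a_n\ge9L\rho_n$. The first inequality implies condition (a) of Lemma \ref{lem:nofail}, and the second implies condition (b). So a failure has $q_n<Q$ and $q_{n+1}=2q_n<2Q$. A success has $q_{n+1}\le2q_n$. A move has $a_{n+1}\le a_n+L\rho_n/8$, and hence $q_{n+1}\le q_n/2+1/16$.

It follows that $\pi_n=\max\{q_n/(2Q),1\}$ at most doubles in a success and does not increase in any other iteration. In a move with $q_n>4Q$ it is divided by at least $\sqrt2$. Since $q_1\le R/\sigma+1$, we have $\pi_1\le M$. The number of moves with $q_n>4Q$ is therefore at most $2(j-1+\log_2M)\le4\ell$.

\emph{The total cost.} By \eqref{cost}, the moves with $q_n>4Q$ cost $O(\kappa^2M^2\ell)$ in all. The successes have $\tau_n=\tau,2\tau,4\tau,\dots$, so their costs are bounded by a geometric series with sum $O(\kappa^2M^2\ell)$. Every remaining iteration has $q_n\le4Q$.

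In case (i), such an iteration has $a_n+\tau_n\le4QL\rho_n$, so it costs $O(\kappa^2\ell L^2\rho_n^2/\tau^2)$. As $\sum_n\rho_n^2\le(19R)^2$, the total is $O(\kappa^2M^2\ell)$. In case (ii), such an iteration has $\rho_n\ge\tau/(4QL)$. There are thus $O(M^2)$ of them, each of cost $O(\kappa^2M^2\ell)$, and the total is $O(\kappa^2M^4\ell)$.

Finally, let $j$ be the first index with $M_j\ge M^*:=1000K\log_2(2K)$. Since $M_1\le K$, we have $M_j<2M^*$, which gives the stated numbers of queries. The function $\log_2(2M)/M$ decreases for $M\ge2$, and $\log_2(2M^*)\le12\log_2(2K)$. So \eqref{resj} gives $\res(y_{j'})\le\eps$ for all $j'\ge j$.
\end{proof}

\section{Worst-Case Examples}
We now show that neither exponent in Theorem \ref{thm:rate} can be lowered. The example consists of $T+1$ blocks. A single block is a constrained form of the classical hard function of Nemirovski and Yudin \cite{NY}, and we claim no novelty for the case $T=0$. For $T\ge1$, the operator links the blocks into a chain in the spirit of Carmon et al.\ \cite{CDHS}, so that their costs add up.

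\begin{example}\label{ex}
Let $L\ge1$, $\kappa\ge8$, $0<\eps\le1/20$ and $\alpha=8/\kappa$. Choose an integer $T$ and an even integer $m$ with
\[
0\le T\le\frac1{400\eps^2},\qquad\frac{L^2}{32\alpha^2\eps^2}\le m\le\frac{L^2}{16\alpha^2\eps^2}.
\]
The variable is $z=(s,w_0,v_1,w_1,\dots,v_T,w_T)$, where $s,v_k\in\R$ and $w_k\in\R^m$. The symbol $v_0$ stands for the constant $9\eps$. For $0\le k\le T$ put
\[
\psi_k(z)=\max_{1\le i\le m}\Big(\frac{v_k}{\sqrt m}-w_{k,i}\Big)_+,\qquad t_k(z)=\frac2{\sqrt m}\sum_{i>m/2}w_{k,i},
\]
and for $1\le k\le T$ put $b_k(z)=\min\{t_{k-1}(z)_+,(9\eps-v_k)_+\}$. The constraint is
\[
f(z)=H(z)-\alpha s,\qquad H(z)=\Big(\sum_{k=0}^T\psi_k(z)^2\Big)^{1/2}.
\]
The vector $\A(z)$ has $s$-component $L/2$, $v_k$-components $-b_k(z)/2$, and all other components zero. For $T=0$ it is constant. The starting point $x_1$ has $s=1/2$ and all other coordinates zero.

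This problem has parameters $(L,1,\kappa)$. Indeed, $t_k$ is $\sqrt2$-Lipschitz in $w_k$, so $\A$ is $1$-Lipschitz, and $\|\A(x_1)\|=L/2$. The function $f$ is convex and $2$-Lipschitz, and $f(x_1)=9\eps/\sqrt m-\alpha/2\le-\alpha/4$. Hence $\B(x_1;1/\kappa)\subseteq\CC$. Let $p$ be the point with $s=0$, $v_k=9\eps$ and $w_{k,i}=9\eps/\sqrt m$. Then $f(p)=0$ and $\|p-x_1\|^2=\frac14+81\eps^2(2T+1)\le1$. On $\CC$ we have $s\ge0$, so
\[
2\ip{\A(z)}{z-p}=Ls+\sum_{k=1}^Tb_k(z)(9\eps-v_k)\ge0 .
\]
Thus $p\in S_M$.
\end{example}

\begin{lemma}\label{lem:chain}
In Example \ref{ex}, every $z\in\CC$ with $\res(z)\le\eps$ has $t_T(z)>0$.
\end{lemma}
\begin{proof}
Let $z'=P_\CC(z-\A(z))$. Then $\|z-z'\|\le\eps$, and by \eqref{proj},
\begin{equation}\label{slope}
\ip{\A(z)}{z'-u}\le\eps\|z'-u\|\qquad(u\in\CC).
\end{equation}
First form $u$ from $z'$ by adding $\psi_k(z')$ to every coordinate of $w_k$, for each $k$, and subtracting $H(z')/\alpha$ from $s$. Then $H(u)=0$ and $f(u)=f(z')\le0$. By \eqref{slope},
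\[
\frac{LH(z')}{2\alpha}\le\eps H(z')\sqrt{m+\alpha^{-2}}\le\frac{H(z')}\alpha\Big(\frac L4+\eps\Big),
\]
which forces $H(z')=0$. Hence $t_k\ge v_k$ at $z'$ for all $k$. The function $t_k-v_k$ is $\sqrt3$-Lipschitz, so at $z$ we have
\begin{equation}\label{tv}
t_k\ge v_k-2\eps\qquad(0\le k\le T).
\end{equation}
Next fix $k\ge1$, and form $u$ from $z'$ by adding $1$ to $v_k$ and $1/\sqrt m$ to every coordinate of $w_k$. This does not change $f$. So \eqref{slope} gives $b_k(z)\le2\sqrt2\,\eps<3\eps$.

We show by induction that $v_k\ge6\eps$ at $z$. This is true for $k=0$. If $v_{k-1}\ge6\eps$, then $t_{k-1}\ge4\eps>b_k$ by \eqref{tv}. Hence $(9\eps-v_k)_+=b_k<3\eps$, as required. Now \eqref{tv} gives $t_T\ge4\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L\ge1$, $\kappa\ge8$, $0<\eps\le R/20$ and $K=LR/\eps$. Consider a deterministic method that knows these numbers and $x_1$, learns about the problem only through queries, and must return $y\in\CC$ with $\res(y)\le\eps$. Over problems of arbitrary dimension that satisfy (A1)--(A5) with parameters $(L,R,\kappa)$, its worst-case number of queries exceeds
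\begin{enumerate}
\item[(i)] $2^{-12}\kappa^2K^2$, even if only constant operators are admitted;
\item[(ii)] $2^{-21}\kappa^2K^2(R/\eps)^2$ if all such problems are admitted. For $L=1$ this is $2^{-21}\kappa^2K^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Passing to $f(x/R)$ and $R\A(x/R)$ multiplies lengths and residuals by $R$, so we may take $R=1$. We show that $N=(T+1)m/2$ queries do not suffice for rotated copies of Example \ref{ex}. Since $m/2\ge2^{-12}\kappa^2K^2$, the choices $T=0$ and $T=\lfloor1/(400\eps^2)\rfloor$ then give (i) and (ii).

Let $i_k$ be the smallest index that minimizes $w_{k,i}$. The oracle returns the subgradient
\[
-\alpha\nabla s+\sum_{k:\,\psi_k(z)>0}\frac{\psi_k(z)}{H(z)}\,\nabla\Big(\frac{v_k}{\sqrt m}-w_{k,i_k}\Big)\in\partial f(z).
\]
Arrange the coordinates other than $s$ in groups, by listing for $k=0,\dots,T$ in turn
\[
\{w_{k,1}\},\ \dots,\ \{w_{k,m/2}\},\ \{w_{k,m/2+1},\dots,w_{k,m},v_{k+1}\},
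\]
with $v_{T+1}$ omitted. Let $E_n$ be the coordinate subspace of $s$ and the first $n$ groups. For $0\le n\le N$, write $n=k(m/2+1)+i$ with $k\le T$ and $0\le i\le m/2$. At a point $z\in E_n$ we have $t_l=0$ for $l\ge k$, $\psi_l=b_l=0$ for $l>k$, and $i_k\le i+1$. Therefore
\begin{equation}\label{zero}
z\in E_n\quad\Longrightarrow\quad t_T(z)=0,\ \text{ and both $\A(z)$ and the subgradient lie in }E_{n+1}.
\end{equation}

Let $D$ be the dimension of the example, and let $d=D+N+1$. For a $d\times D$ matrix $U$ with orthonormal columns, consider the constraint $f(U^\top x)$, the operator $U\A(U^\top x)$ and the starting point $Ux_1$. This problem has the same parameters. Its feasible set is the orthogonal sum of $U\CC$ and $\ker U^\top$, so its residual at a feasible point $x$ equals $\res(U^\top x)$.

We choose $U$ while the method runs, starting with the column of $s$. After receiving the $n$th query point $\zeta_n$, we choose the columns of the $n$th group orthogonal to the earlier columns and to $\zeta_1,\dots,\zeta_n$. All later columns will also be orthogonal to $\zeta_n$. Hence $U^\top\zeta_n$ is already determined and lies in $E_{n-1}$, and by \eqref{zero} the answer involves only columns that have been chosen. If the method stops after $n\le N$ queries and returns $y$, we choose the remaining columns orthogonal to all query points and to $y$. The dimension $d$ leaves room for these choices. Then $U^\top y\in E_n$, so $t_T(U^\top y)=0$. By Lemma \ref{lem:chain}, $y$ is infeasible or has residual greater than $\eps$.
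\end{proof}

\section{Conclusion}
Explicit projections onto moving balls suffice to solve a continuous pseudo-monotone variational inequality under any convex constraint that satisfies Slater's condition, with no knowledge of any constant. For Lipschitz operators, the dimension-free deterministic complexity is $\kappa^2(LR/\eps)^2$ up to a cubed logarithm. Under the Minty condition alone it is of order $\eps^{-4}$ up to logarithms, although $O(\eps^{-2})$ steps suffice there when exact projections are free.

The results are theoretical: the absolute constants are large, and we report no numerical tests. The lower bounds use nonsmooth constraints and do not exclude faster methods for smooth ones. We leave open whether the logarithmic factors can be removed and whether the lower bound of order $\eps^{-4}$ extends to randomized methods.

\begin{thebibliography}{99}
\bibitem{ASAA} M. S. Alkousa, F. S. Stonyakin, B. A. Alashqar and S. S. Ablaev, Mirror descent-type algorithms for the variational inequality problem with functional constraints. arXiv:2605.16262 (2026).
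\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. 31 (2018).
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025).
\bibitem{AST} A. Auslender, R. Shefi and M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J. Optim. 20 (2010) 3232--3259.
\bibitem{BI} J. Y. Bello Cruz and A. N. Iusem, An explicit algorithm for monotone variational inequalities. Optimization 61 (2012) 855--871.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. Math. Program. 184 (2020) 71--120.
\bibitem{CL} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25 (2024).
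\bibitem{DM} R. D\'iaz Mill\'an, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026).
\bibitem{DFU} R. D\'iaz Mill\'an, O. P. Ferreira and J. Ugon, Extragradient method with feasible inexact projection to variational inequality problem. arXiv:2309.00648 (2023).
\bibitem{FZH} L. Feng, Y. Zhang and Y. He, A new feasible moving ball projection algorithm for pseudomonotone variational inequality. Optim. Lett. 18 (2024) 1437--1455.
\bibitem{Fuk} M. Fukushima, A relaxed projection method for variational inequalities. Math. Program. 35 (1986) 58--70.
\bibitem{HS} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations. Acta Math. 115 (1966) 271--310.
\bibitem{HZ} K. Huang and S. Zhang, Beyond monotone variational inequalities: solution methods and iteration complexities. arXiv:2304.04153 (2023).
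\bibitem{KSC} S. Karamardian, S. Schaible and J.-P. Crouzeix, Characterizations of generalized monotone maps. J. Optim. Theory Appl. 76 (1993) 399--413.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12 (1976) 747--756.
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010) 52--78.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).
\bibitem{Pol} B. T. Polyak, A general method for solving extremum problems. Soviet Math. Dokl. 8 (1967) 593--597.
\bibitem{SC} W. Singh and S. Chandok, Convergence analysis for pseudo-monotone variational inequality problem involving projections onto a moving ball. arXiv:2509.05589 (2025).
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems. SIAM J. Control Optim. 37 (1999) 765--776.
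\bibitem{WLO} Y. Wu, Q. Luo and Y. Ouyang, Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229 (2026).
\bibitem{ZFH} Y. Zhang, L. Feng and Y. He, A new low-cost feasible projection algorithm for pseudomonotone variational inequalities. Numer. Algorithms 94 (2023) 1031--1054.
\bibitem{Zin} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. Proc. 20th Int. Conf. Mach. Learn. (2003) 928--936.
\end{thebibliography}
\end{document}
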